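\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proofof}[1]
  {\par\medskip\noindent\textbf{Proof of #1:}\ }
  {\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}

\title{The Trade-Off between Observations and Forward Evaluations
in Inverse Regression with Sobolev Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized kernel methods for inverse regression access the operator $A$ only through a routine for $f\mapsto Af$. This article investigates how accurate an arbitrary estimator can be if it has $n$ observations, may call this routine $N$ times, and has no other access to $A$. The reproducing kernel Hilbert space is a Sobolev space of order $s>d$ on $[0,1]^d$. The worst case is taken over all designs and all operators of norm at most one on the continuous functions. For $a=s/d$, targets in the unit ball, and centered errors of bounded variance, the minimax least-squares excess risk is, up to powers of $\log n$,
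$$n^{-\frac{2a}{2a+1}}\;+\;n^{-\frac{4a-1}{4a+1}}N^{-\frac{1}{4a+1}}\;+\;N^{-2a-1}.$$

The middle term arises only if both resources are limited. It implies, without logarithmic loss, that order $n^{1/(2a+1)}$ calls are necessary for the classical rate; this number is also sufficient. For exact data, the optimal squared residual has order $N^{-2a-1}$ for randomized and $N^{-2a}$ for deterministic methods. For median regression under a source condition, the minimax squared error in the Hilbert space norm has order $n^{-2a/(4a+1)}+N^{-2a}$.
\end{abstract}

\section{Introduction}

In inverse regression, a function $f_0:\cX\to\R$ has to be recovered from $n$ independent copies of a pair $(Z,Y)$ with
\begin{equation}\label{model}
 Y\;=\;(Af_0)(Z)+\xi ,
\end{equation}
where $A$ is a linear operator and the distribution of the error $\xi$ may depend on $Z$. \citet{hable} studies Tikhonov estimators for (\ref{model}) in a reproducing kernel Hilbert space (RKHS) $H$. If $A$ is bounded on the continuous functions, his Theorem 3.2 gives every rate slower than $n^{-1/5}$ for the least-squares excess risk. His Theorem 3.3(a) gives the same rates for $\|\hat f-f_0\|_H^2$ in median regression under a source condition. The practical attraction of the method is that neither a singular system nor the adjoint of $A$ is required: as remarked after his Theorem 2.3, a routine which turns $f$ into $Af$ is enough.

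How often this routine must be run is left open. Each entry of Hable's pseudo kernel matrix involves the images under $A$ of the kernel sections at \emph{all} points of $\cX$. His simulation gets around this by a known series expansion and Monte Carlo integration. If each run means solving a differential equation, the number $N$ of runs limits the accuracy just as the sample size does. The present article shows how far the two rates above can be improved, by any method, for given $n$ and $N$.

Let $H$ be a Sobolev space of order $s>d$ on $[0,1]^d$ and put $a=s/d$. For unlimited $N$ and centered errors, the optimal rates are known: $n^{-2a/(2a+1)}$ for the excess risk and $n^{-2a/(4a+1)}$ for the squared $H$-norm; see \citet{stone} and \citet{bm}. One might expect that limiting $N$ just adds the error which $N$ calls leave in the noise-free problem. We prove that this is false for the excess risk. Uniformly over all operators of norm at most one, the noise-free error has order $N^{-2a-1}$, but the minimax excess risk is, up to logarithmic factors,
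\begin{equation}\label{psi}
 \psi(n,N)\;:=\;n^{-\frac{2a}{2a+1}}+n^{-\frac{4a-1}{4a+1}}N^{-\frac{1}{4a+1}}+N^{-2a-1},
\end{equation}
and each of the three terms dominates on a polynomial range of $N$. The example behind the middle term is simple: direct observations of $f_0$, together with a single further linear functional. Attaining (\ref{psi}) takes a new estimator. Any method which searches an $N$-dimensional space chosen independently of the data has worst-case excess risk at least of order $N^{-2a}$, already for $A=\mathrm{id}$.

For ordinary kernel regression, sketches and Nystr\"om approximations of roughly the size of the effective dimension retain the optimal rate \citep{rcr,ypw}, and \citet{fwy} bound the number of kernel evaluations from below. There the operator is known. In a non-stochastic setting, the closest work is on linear algebra without the transpose. \citet{dem} show that an orthogonal system of order $M$ needs order $M$ forward products; see also \citet{hht} and, for an iterative method, \citet{lst}. A rescaling of the example of \citet{dem} gives our lower bound $N^{-2a-1}$. \citet{bhot} and \citet{go} approximate operators from forward evaluations under prior information. The projection method of the former leaves a squared operator error of order $N^{-2a+1}$ on our class, and the subspaces of \citet{kashin} reduce this to $N^{-2a}$. To our knowledge, the upper bound $N^{-2a-1}$ and both bounds for the middle term of (\ref{psi}) are new.

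Section \ref{sec-setting} fixes the setting, Section \ref{sec-rates} states the rates, and Section \ref{sec-example} evaluates them for the kernel of Hable's simulation. The appendix contains auxiliary results and all proofs.

\section{Inverse Problems with a Limited Number of Calls}\label{sec-setting}

\begin{assumption}\label{ass}
Let $\cX=\cZ=[0,1]^d$. The RKHS $H$, with canonical feature map $\Phi$, equals the Sobolev space $H^s(\cX)$ up to equivalence of norms, and
$$a:=s/d>1,\qquad \beta:=a-\tfrac12 .$$
The operator belongs to the class $\mathcal A$ of all linear maps $A:\mathcal C(\cX)\to\mathcal C(\cZ)$ with $\|Af\|_\infty\le\|f\|_\infty$ for every $f$. The distribution $P_\cZ$ of $Z$ is arbitrary.
\end{assumption}

For Sobolev kernels, $s>d$ follows from Hable's standing assumption that the kernel is $m$ times differentiable with $m>d/2$. The Wendland kernels which he recommends have $s=d+1$ or $s=d+3/2$. Throughout, $c$ and $C$ are positive constants which depend only on $H$ (and on $\kappa$ in Theorem \ref{thm-H}), and $\asymp$ means equality up to such constants.

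\medskip
\textit{Estimators.}
A \emph{call} submits a function $f\in\mathcal C(\cX)$ and returns the entire function $Af$ without error. An \emph{$N$-call estimator} makes at most $N$ calls and then outputs some $\hat f\in H$. Every submitted function and the output are measurable functions of the data, the previous answers, and an independent random seed. The estimator knows $H$, but neither $A$ nor $P_\cZ$. Only calls are counted; all other computations are free and exact.

\medskip
\textit{Risk.}
If $\E[\xi|Z]=0$, the least-squares excess risk of $f$ is $\|Af-Af_0\|^2_{L_2(P_\cZ)}$. Define
$$\cE(n,N)\;=\;\inf_{\hat f}\;\sup\;\E\big\|A\hat f-Af_0\big\|^2_{L_2(P_\cZ)} .$$
The infimum is over all $N$-call estimators. The supremum is over all $A\in\mathcal A$, all $P_\cZ$, all $f_0$ with $\|f_0\|_H\le1$, and all errors with $\E[\xi|Z]=0$ and $\E[\xi^2|Z]\le1$.

\section{Rates of Convergence}\label{sec-rates}

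The main result identifies $\cE(n,N)$ for all $n$ and $N$ up to logarithmic factors.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass} hold and define $\psi$ by (\ref{psi}). For all $n\ge2$ and $N\ge1$,
$$c\,(\log n)^{-\frac1{4a+1}}\,\psi(n,N)\;\le\;\cE(n,N)\;\le\;C\,(\log n)^{4a+4}\,\psi(n,N).$$
\end{theorem}

The point at which the classical rate is lost can be located without logarithms.

\begin{theorem}\label{thm-critical}
Let Assumption \ref{ass} hold, $n\ge2$, and $N\ge1$.
\begin{enumerate}
\item[(a)] $\cE(n,N)\le C\big(n^{-2a/(2a+1)}+N^{-2a}\big)$.
\item[(b)] If $t:=n^{1/(2a+1)}/N\ge1$, then
$$\cE(n,N)\;\ge\;c\,n^{-\frac{2a}{2a+1}}\Big(\frac{t}{\log(et)}\Big)^{\frac1{4a+1}} .$$
\end{enumerate}
In particular, $\cE(n,N_n)=O(n^{-2a/(2a+1)})$ if and only if $\liminf_n N_n\,n^{-1/(2a+1)}>0$.
\end{theorem}

The lower bounds in both theorems hold already for standard normal errors and known $P_\cZ$.

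\medskip
\textit{Exact data.}
Suppose that a method receives $P_\cZ$ and the function $Af_0$ instead of a sample. Denote the resulting minimax value by $\cE^{\rm ran}(N)$, and by $\cE^{\rm det}(N)$ if the random seed is forbidden.

\begin{theorem}\label{thm-exact}
Under Assumption \ref{ass}, $\;\cE^{\rm det}(N)\asymp N^{-2a}$ and $\cE^{\rm ran}(N)\asymp N^{-2a-1}$.
\end{theorem}

Thus the accuracy $n^{-2a/(2a+1)}$ can be reached with $n$ observations, and it can be reached with order $n^{2a/(2a+1)^2}$ calls. By Theorem \ref{thm-critical}, it cannot be reached with both at once. At the smallest possible sample size, the whole gain from randomization disappears.

\medskip
\textit{The estimator.}
The upper bound in Theorem \ref{thm-main} is attained by a Tikhonov estimator restricted to a random affine space of dimension at most $N$. First, sparse recovery gives a surrogate for $A$, and a regularized inverse of the surrogate gives a pilot estimate. Next, Gaussian test functions supply directions which correct the pilot. The pilot cannot resolve high frequencies because of the noise. For these, further directions are found by sampling large entries from the rows of $A$, which replaces one application of the adjoint.

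\medskip
\textit{Estimation in the $H$-norm.}
Now let $A^*:L_2(P_\cZ)\to H$ be the adjoint, fix $\kappa\in(0,1/3]$, and assume
\begin{gather}
 f_0=A^*g\quad\text{for some $g$ with }\|g\|_{L_2(P_\cZ)}\le1,\label{source}\\
 \min\big\{P(\xi\le t|Z),\,P(\xi\ge-t|Z)\big\}\;\ge\;\tfrac12+\kappa\min\{t,1\}\qquad\forall\,t\ge0.\label{median}
\end{gather}
Condition (\ref{source}) is the normalized source condition of \citet[Theorem 3.3(a)]{hable}, and his heteroscedastic median model fulfills (\ref{median}) for some $\kappa$. No moment of $\xi$ and no upper bound on its density is required. Let $\cE_H(n,N)$ be the minimax value of $\E\|\hat f-f_0\|_H^2$ for $N$-call estimators, over all $A\in\mathcal A$, all $P_\cZ$, and all models with (\ref{source}) and (\ref{median}).

\begin{theorem}\label{thm-H}
Under Assumption \ref{ass}, $\;\cE_H(n,N)\asymp n^{-2a/(4a+1)}+N^{-2a}$. The lower bound holds already for standard normal errors and injective $A:H\to L_2(P_\cZ)$.
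\end{theorem}

Here no mixed term occurs. Boundedness on $\mathcal C(\cX)$ is essential: if only the norm of $A:H\to\mathcal C(\cZ)$ is bounded by one, the example in the proof, with radius $r=1$, keeps the error bounded away from zero for all $n$ and $N$.

\section{Example}\label{sec-example}

Hable's simulation uses a Wendland kernel with $H=H^2([0,1])$, so that $a=2$. Up to logarithmic factors, Theorem \ref{thm-main} reads as follows.
\begin{center}\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 calls & $N\le n^{7/44}$ & $n^{7/44}\le N\le n^{1/5}$ & $N\ge n^{1/5}$\\ \hline
 $\cE(n,N)$ & $N^{-5}$ & $n^{-7/9}N^{-1/9}$ & $n^{-4/5}$
\end{tabular}
\end{center}
So the exponent $1/5$ for the excess risk can be raised to $4/5$ in our model, and this costs order $n^{1/5}$ calls. For exact data, order $n^{4/25}$ calls give the same accuracy. For the squared $H$-norm, the exponent $1/5$ can be raised to $4/9$, at the cost of order $n^{1/9}$ calls. These statements concern the worst case over $\mathcal A$, not the particular heat operator of the simulation.

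\section{Conclusions}

For Sobolev kernels with $s>d$, a forward routine suffices for optimal rates, and the necessary number of calls is now known up to constants. For the excess risk, statistical and numerical errors do not simply add up: on a polynomial range, additional observations replace calls. The logarithmic factors in Theorem \ref{thm-main} are not determined here. We have also not treated inexact calls, the arithmetic cost of the estimators, or the pointwise estimation problem in Hable's Theorem 3.3(b).

\section{Appendix}

\subsection{Additional Results}

\textit{Coordinates.}
Take sufficiently smooth tensor product wavelets on the cube \citep{cdv}, ordered by level and normalized in $H^s$. They form a basis $(e_j)_{j\ge1}$ of $H$ which is orthonormal for an equivalent norm $\|\cdot\|$, scaled so that $\|\cdot\|\le\|\cdot\|_H$. Except in the proof of Theorem \ref{thm-H}, orthogonality and adjoints refer to this norm. The wavelets of one level have bounded overlap, so $\sum_{j>m}|e_j(x)|\le Cm^{-\beta}$. Applying $A$ to finite sums $\sum\pm e_j$ gives
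\begin{equation}\label{rows}
 \sum_{j>m}|Ae_j(z)|\;\le\;Cm^{-\beta}\qquad\forall\,z\in\cZ,\;m\ge1,\;A\in\mathcal A .
\end{equation}
Let $H_m=\mathrm{span}(e_1,\dots,e_m)$. The orthogonal projections onto $H_m$ and onto a subspace $V$ are $\pi_m$ and $\pi_V$. We regard $A$ as a map into a Hilbert space $\mathbb Y$. This is either $L_2(P_\cZ)$ or, by evaluation at $Z_1,\dots,Z_n$, the space $\R^n$ with $\|y\|_n^2=n^{-1}\sum y_i^2$.

An operator is of \emph{type} $(r,x)$ if it is the sum of an operator of rank at most $r$ and one of Hilbert--Schmidt norm at most $x$. By the singular value decomposition, an operator with Hilbert--Schmidt norm $x$ is the sum of one of rank at most $k$ and one of norm at most $x/\sqrt k$.

Fix $\theta$ with $\max\{\frac12,a-\frac34\}<\theta<\beta$; this is where $a>1$ is needed. For an integer $k\ge1$ and a large constant $C_0$, put
$$w_j=\max\{1,j/k\}^\theta,\qquad \eta=C_0k^{-a},\qquad\delta=\eta/\sqrt k .$$

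The first lemma is a weighted form of Kashin's bound for the widths of Sobolev balls.

\begin{lemma}\label{lem-surrogate}
There are $Ck$ fixed calls which determine measurable functions $b_j$ with
$$\sup_z\sum_jw_j^2\big(Ae_j(z)-b_j(z)\big)^2\le\eta^2/4 .$$
The operator $B:e_j\mapsto b_j$ fulfills $\|(A-B)h\|_\infty\le\eta\|h\|$. For either choice of $\mathbb Y$ and $\eta^2\le\lambda\le C$,
\begin{equation}\label{effdim}
 \mathrm{tr}\big(B^*B(B^*B+\lambda)^{-1}\big)\le C\lambda^{-1/(2a)} .
\end{equation}
\end{lemma}

The next lemma collects what we need from the randomized range finder of \citet{hmt}.

\begin{lemma}\label{lem-gauss}
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in a Euclidean space $V$, and let $F$ be an operator on $V$ of type $(r,x)$, $r\ge1$.
\begin{enumerate}
\item[(a)] For every $f\in V$, there is $\omega\in\mathrm{span}(g_1,\dots,g_{2r+2})$ with $\E\|F(\omega-f)\|^2\le x^2\|f\|^2/r$ and $\E\|K(\omega-f)\|^2\le\|K\|_\HS^2\|f\|^2/r$ for every fixed operator $K$.
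\item[(b)] The orthogonal projection $Q$ onto $\mathrm{span}(Fg_1,\dots,Fg_{4r})$ fulfills $\E\|(I-Q)F\|\le Cx/\sqrt r$.
\end{enumerate}
\end{lemma}

For $M\ge k$, let $D$ be the diagonal operator $De_j=w_{\min\{j,M\}}e_j$. Every subspace containing $H_M$ is invariant under $D$. The following lemma says that inverting the surrogate leaves a defect to which Lemma \ref{lem-gauss} applies. Treating a main part deterministically and the rest at random is a classical device; see \citet{hm}.

\begin{lemma}\label{lem-pilot}
Let $U\supset H_M$ be a subspace of dimension $\nu M$. Let $\tilde B:U\to\mathbb Y$ be linear with $\|(A-\tilde B)D|_U\|_\HS\le\eta$. Put $\mathsf B=\tilde BD|_U$ and $T=D(\mathsf B^*\mathsf B+\delta^2)^{-1}\mathsf B^*:\mathbb Y\to U$.
\begin{enumerate}
\item[(a)] $\|T\|\le w_M/\delta$, $\;\|AT\|\le2\sqrt k$, and $\|AT\|_\HS\le2\sqrt{\nu M}$. Moreover, $AT$ is the sum of an operator of rank at most $k$ and one of norm at most $2$.
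\item[(b)] $A(I-TA)|_U$ is of type $(2k,C\eta\sqrt\nu)$, and $\|(I-TA)|_U\|_\HS\le Cw_M\sqrt{k\nu}$.
\end{enumerate}
\end{lemma}

In the next two lemmas, the covariates are fixed, $\mathbb Y=\R^n$, $L=n^2$, and
\begin{equation}\label{range}
 k\le M\le k^{5/3},\qquad M^{2a+1/2}k^{1/2}\le n .
\end{equation}
Since $a-\frac34<\theta<a$, this implies
\begin{equation}\label{conseq}
 w_M^2\le Cn\delta^2,\qquad \eta/w_M\le C\sqrt k\,M^{-a},\qquad n^{-1/2}\le M^{-a}.
\end{equation}
Write $\|h\|_*^2=\|Ah\|_n^2+\|h\|^2/n$. We split off a space $W$ of high frequencies which the pilot will ignore.

\begin{lemma}\label{lem-split}
From $B$, one can compute an operator $\tilde B:H_L\to\R^n$ and a direct sum $H_L=U\oplus W$ such that:
\begin{enumerate}
\item[(a)] $\|(A-\tilde B)D|_{H_L}\|_\HS\le\eta$, $\;H_M\subset U$, $\;W\perp H_M$, and $\dim U\le CM\log n$;
\item[(b)] $\tilde BU\perp\tilde BW$, $\;\|\tilde B|_W\|\le CM^{-a}$, and $\|(A-\tilde B)|_W\|_\HS\le\eta/w_M$;
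\item[(c)] the projection $\Pi$ onto $W$ along $U$ fulfills $\|\Pi\|\le2$ and $\|I-\Pi\|\le2$.
\end{enumerate}
\end{lemma}

The factor $\sqrt{M/k}$ in the next lemma is the source of the middle term of $\psi$.

\begin{lemma}\label{lem-sample}
With $Ck\log^2n$ calls, and without using the responses, one can find a random subspace $\cS\subset W$ of dimension at most $4k$ such that
$$\E\sup_{h\in W,\,\|h\|\le1}\;\inf_{v\in\cS}\|v-h\|_*^2\;\le\;CM^{-2a}\sqrt{M/k}\,.$$
\end{lemma}

The passage from the sample to $P_\cZ$ is standard.

\begin{lemma}\label{lem-transfer}
There is a function $\gamma_n$ of the covariates with $\E\gamma_n\le C$ such that, for every $h\in H$,
$$\|Ah\|^2_{L_2(P_\cZ)}\le\gamma_n\big(\|Ah\|_n^2+n^{-1}\log n\,\|h\|^2\big).$$
\end{lemma}

Finally, the following proposition is the main lower bound.

\begin{proposition}\label{prop-lower}
There are constants $\epsilon\in(0,1)$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $m$ are integers, $M=\ell m$, and
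$$n\le\epsilon\,mM^{2a},\qquad (N+1)\log\ell\le\epsilon\,m/\ell ,$$
then $\cE(n,N)\ge c\,\ell M^{-2a}$.
\end{proposition}

\subsection{Proofs}

In the upper bounds, we may assume that $n$ and $N$ exceed a constant, since otherwise $\hat f=0$ will do.

The lower bounds use a common construction. For every $M$, rescaled smooth bumps with disjoint supports give points $x_1,\dots,x_M$ and functions $\chi_1,\dots,\chi_M$ with
$$\chi_j(x_i)=\rho\,1_{\{i=j\}},\qquad\rho=c_0M^{-\beta},\qquad\Big\|\sum_j\vartheta_j\chi_j\Big\|_H\le|\vartheta|_2\quad\forall\,\vartheta\in\R^M,$$
where $0<c_0\le1$. Put $f_\vartheta=\sum\vartheta_j\chi_j$ and $v(f)=(f(x_j)/\rho)_{j\le M}$. Take distinct points $z_0,z_1,\dots,z_M$ and continuous functions $\phi_i:\cZ\to[0,1]$ with disjoint supports and $\phi_i(z_i)=1$. A matrix $\Gamma$ with rows $\Gamma_i\in\R^M$ defines
$$A_\Gamma f=\rho\sum_i\langle\Gamma_i,v(f)\rangle\,\phi_i ,$$
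and $A_\Gamma\in\mathcal A$ if all rows have $\ell_1$-norm at most one. A call reveals the product of $\Gamma$ with one vector. Adding a call at $\hat f$ and applying the Gram--Schmidt process, we may assume that these vectors $v_1,\dots,v_{N+1}$ are orthonormal and that their span contains $v(\hat f)$, provided $N+1\le M$.

\begin{proofof}{Prop.\ \ref{prop-lower}}
As $\cE$ is non-increasing in $n$, let $n=\lfloor\epsilon mM^{2a}\rfloor$. We choose first $\epsilon$ small and then $\ell_0\ge8/\epsilon$ large.

\emph{The example.} Divide the $M$ coordinates into $m$ blocks of length $\ell$. Let $X\in\{0,\pm1\}^M$ have one non-zero entry in each block, with independent uniform positions and signs. Let $G\sim\mathcal N(0,I_M)$ be independent of $X$, put $\tau=\ell^{-2}$, and define
$$\vartheta=X/\sqrt m,\qquad f_0=f_\vartheta,\qquad\Gamma_0=(X+\tau G)/(2m).$$
The rows $\Gamma_1,\dots,\Gamma_M$ are the standard basis vectors. Since $\E\,\tau|G|_1\le m/\ell$, we have $A_\Gamma\in\mathcal A$ with probability at least $1-1/\ell$. The design puts mass $1/2$ on $z_0$ and $1/(2M)$ on each other $z_j$. The errors are standard normal.

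With $v=v(\hat f)$, the excess risk is
$$\tfrac12\rho^2\big(\langle\Gamma_0,v-\vartheta\rangle^2+|v-\vartheta|_2^2/M\big).$$
Suppose that it is at most $\rho^2/(128m)$ and that $\tau|\langle G,\vartheta\rangle|\le1/4$. Then $|v|_2\le1+\sqrt\ell/8\le\sqrt\ell/2$ and $\langle X+\tau G,v\rangle\ge\sqrt m-\frac14-\frac14\sqrt m\ge\sqrt m/2$. Hence $u=v/|v|_2$ (with $u=0$ if $v=0$) fulfills
\begin{equation}\label{corr}
 \langle X+\tau G,u\rangle\ge\sqrt{m/\ell}\,.
\end{equation}
We show that (\ref{corr}) is unlikely.

\emph{What the data reveal.} Let $n_j$ be the number of covariates equal to $z_j$. By Chernoff's bound, $\max_{j\ge1}n_j\le n/M$ except with probability $Me^{-n/(6M)}\le Me^{-\epsilon M/12}$. Fix such covariates. The responses at $z_0$ have mean $\rho/(2\sqrt m)+\rho\tau\langle G,\vartheta\rangle/(2m)$. Since $n\rho^2\le m^2\ell$, deleting the second summand changes the joint law of all variables by at most $\sqrt n\rho\tau/m\le\ell^{-3/2}$ in total variation. We work with this modified law. Let $\mathcal D$ consist of the data and the seed. Then $G$ is independent of $(X,\mathcal D)$, and the blocks of $X$ are independent given $\mathcal D$.

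The responses at $z_j$ reduce to $y_j\sim\mathcal N(s_jX_j,1)$ with $s_j^2=n_j\rho^2/m\le\epsilon$. For $\bar X=\E[X|\mathcal D]$, Bayes' formula gives
$$\bar X_j=\frac{e^{-s_j^2/2}\sinh(s_jy_j)}{\sum_ie^{-s_i^2/2}\cosh(s_iy_i)},$$
where $i$ runs through the block of $j$. Thus $|\bar X_j|\le2|\sinh(s_jy_j)|/\ell$ and
\begin{equation}\label{postmean}
 \E|\bar X|_2^2\le C\epsilon M/\ell^2=C\epsilon m/\ell .
\end{equation}

\emph{What the calls reveal.} As in lower bounds for adaptive sensing \citep{acd,pw}, we view each call as a Gaussian channel. Let $q=N+1$. The answers are equivalent to $W_t=\langle X,v_t\rangle+\tau\langle G,v_t\rangle$, $t\le q$. Given $(X,\mathcal D)$ and the previous answers, $\langle G,v_t\rangle$ is standard normal by orthonormality. In particular,
\begin{equation}\label{Gu}
 \E\langle G,u\rangle^2\le q .
\end{equation}
Consider the reference law in which $(X,\mathcal D)$ is unchanged and the $W_t$ are i.i.d.\ $\mathcal N(0,\ell^2)$, independent of $(X,\mathcal D)$. By the chain rule and Bessel's inequality, the Kullback--Leibler divergence of our law from the reference law is at most
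$$q\log(\ell/\tau)+\frac1{2\ell^2}\,\E\sum_t\langle X,v_t\rangle^2\;\le\;3q\log\ell+m/\ell^2 .$$
Under the reference law, $u$ and $X$ are independent given $\mathcal D$. The contribution of a block to $\langle X,u\rangle$ is bounded in absolute value by the Euclidean norm of that block of $u$. By Hoeffding's lemma, $\langle X-\bar X,u\rangle$ is therefore sub-Gaussian with variance factor one, and $\exp(\langle X-\bar X,u\rangle^2/4)$ has mean at most $\sqrt2$. The Donsker--Varadhan inequality now gives, under our law,
$$\E\langle X-\bar X,u\rangle^2\le4\big(3q\log\ell+m/\ell^2+1\big).$$
Together with (\ref{postmean}) and (\ref{Gu}), this yields $\E\langle X+\tau G,u\rangle^2\le C\epsilon m/\ell$. So (\ref{corr}) has probability at most $C\epsilon\le1/4$.

All other exceptional probabilities tend to zero as $\ell\to\infty$, uniformly in $m$. Hence, with probability at least $1/2$ under the original law, $A_\Gamma\in\mathcal A$ and the excess risk exceeds $\rho^2/(128m)=c\,\ell M^{-2a}$.
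\end{proofof}

\begin{proofof}{Lemma \ref{lem-surrogate}}
By \citet{gg}, for all $0\le r\le m$ there is an $r\times m$ matrix on whose kernel
$$|x|_2^2\le C(r+1)^{-1}\log\big(e+m/(r+1)\big)\,|x|_1^2 .$$
Call $e_1,\dots,e_k$ and put $b_j=Ae_j$ for $j\le k$. For $i\ge0$, consider the block $2^ik<j\le2^{i+1}k$ and such a matrix with $r_i=\lfloor k2^{-i(\beta-\theta)}\rfloor$ rows. One call per row yields its product with the block of $(Ae_j(z))_j$, for all $z$ at once. In total, these are at most $Ck$ calls.

Let the block of $(b_j(z))_j$ be the vector of least Euclidean norm which has the same product and obeys the $\ell_1$-bound $C(2^ik)^{-\beta}$ from (\ref{rows}). Its weighted squared error is at most
$$C\,2^{2i\theta}(2^ik)^{-2\beta}\,\frac{1+i}{k2^{-i(\beta-\theta)}}=Ck^{-2a}(1+i)2^{-i(\beta-\theta)},$$
which is summable over $i$. Finally, for every $m$ the trace in (\ref{effdim}) is at most
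$$m+\|B(I-\pi_m)\|_\HS^2/\lambda\le m+C(m^{-2\beta}+\eta^2)/\lambda .$$
Take $m=\lceil\lambda^{-1/(2a)}\rceil$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem-gauss}}
Write $F=F_1+F_2$ with $\mathrm{rank}\,F_1\le r$ and $\|F_2\|_\HS\le x$.

(a) Let $V_1$ be spanned by $f$ and the range of $F_1^*$, so that $p=\dim V_1\le r+1$. Let $\Omega$ have columns $g_1,\dots,g_{2r+2}$. Then $\Omega_1=\pi_{V_1}\Omega$ and $\Omega_2=\Omega-\Omega_1$ are independent. Let $y$ be the solution of $\Omega_1y=f$ of least norm and put $\omega=\Omega y$. The formula for the mean of an inverse Wishart matrix gives $\E|y|_2^2=\|f\|^2/(2r+1-p)\le\|f\|^2/r$. Given $\Omega_1$, the vector $\omega-f=\Omega_2y$ is centered with covariance $|y|_2^2(I-\pi_{V_1})$, and $F_1$ annihilates it. Both bounds follow.

(b) For target rank and oversampling both equal to $2r$, \citet[Theorem 10.6]{hmt} gives
$$\E\|(I-Q)F\|\le C\sigma_{2r+1}+Cr^{-1/2}\Big(\sum_{j>2r}\sigma_j^2\Big)^{1/2},$$
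where the $\sigma_j$ are the singular values of $F$. (If $\mathrm{rank}\,F\le4r$, the left side is zero.) Now use $\sum_{j>r}\sigma_j^2\le x^2$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem-pilot}}
Put $\mathsf A=AD|_U$, $\mathsf E=\mathsf A-\mathsf B$, and $R=(\mathsf B^*\mathsf B+\delta^2)^{-1}\mathsf B^*$. By spectral calculus,
$$\|R\|\le1/\delta,\qquad0\preceq\mathsf BR\preceq I,\qquad0\preceq R\mathsf B\preceq I,\qquad\|\mathsf B-\mathsf BR\mathsf B\|\le\delta .$$
Write $\mathsf E=\mathsf E_1+\mathsf E_2$ with $\mathrm{rank}\,\mathsf E_1\le k$ and $\|\mathsf E_2\|\le\delta$. Part (a) follows from $AT=\mathsf BR+\mathsf ER$ and $\|\mathsf ER\|_\HS\le\sqrt k$.

For (b), let $\mathsf A_2=\mathsf B+\mathsf E_2$. The operator
$$\mathsf A_2-\mathsf A_2R\mathsf A_2=(\mathsf B-\mathsf BR\mathsf B)+(I-\mathsf BR)\mathsf E_2+\mathsf E_2(I-R\mathsf B)-\mathsf E_2R\mathsf E_2$$
has norm at most $4\delta$. It differs from $\mathsf A-\mathsf AR\mathsf A$ by $\mathsf E_1(I-R\mathsf A)-\mathsf A_2R\mathsf E_1$, which has rank at most $2k$. Since $\theta>1/2$,
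$$\|D^{-1}|_U\|_\HS^2\le\sum_jw_j^{-2}+\nu Mw_M^{-2}\le Ck\nu .$$
The claims now follow from the identities $A(I-TA)=(\mathsf A-\mathsf AR\mathsf A)D^{-1}$ and $I-TA=D(I-R\mathsf B-R\mathsf E)D^{-1}$ on $U$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem-split}}
Obtain $\tilde B$ from $B|_{H_L}$ by deleting the singular values below $\eta/(2w_M\sqrt L)$. This changes $BD|_{H_L}$ by at most $\eta/2$ in Hilbert--Schmidt norm, which proves the first bound in (a). The remaining non-zero singular values lie in $[n^{-C},C]$. By (\ref{rows}) and (\ref{conseq}),
\begin{equation}\label{sv}
 \sigma_{2M+1}(\tilde B)\le M^{-1/2}\|\tilde B(I-\pi_M)\|_\HS\le M^{-1/2}\big(CM^{-\beta}+\eta/w_M\big)\le CM^{-a}.
\end{equation}
Choose a function $S$ of $\tilde B^*\tilde B$ with $\frac12I\preceq S\preceq I$ such that all non-zero singular values of $\tilde BS$ are integer powers of two. Then $\Sigma=(\tilde BS)^*\tilde BS$ has at most $C\log n$ distinct eigenvalues. Let $V$ be the smallest $\Sigma$-invariant subspace which contains $SH_M$, $S^{-1}H_M$, and the first $2M$ right singular vectors of $\tilde B$. Then $\dim V\le CM\log n$.

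Put $U=SV$ and $W=SV^\perp$. The inclusions $S^{-1}H_M\subset V$ and $SH_M\subset V$ give $H_M\subset U$ and $W\perp H_M$. Invariance of $V$ gives $\tilde BU\perp\tilde BW$. The first $2M$ singular vectors are eigenvectors of $S$ and therefore orthogonal to $W$, so (\ref{sv}) bounds $\|\tilde B|_W\|$. The last bound in (b) holds because $D=w_MI$ on $W$. Part (c) follows from $\Pi=S(I-\pi_V)S^{-1}$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem-sample}}
In this proof, $A$ is restricted to $V=\mathrm{span}(e_j:M<j\le L)\supset W$, and $j$ runs through these indices. Put $\sigma=M^{-a}$. By (\ref{rows}), there is $\rho=CM^{-\beta}$ such that $x_{ij}=Ae_j(Z_i)/\rho$ fulfills $\sum_j|x_{ij}|\le1$ for every $i$.

\emph{Step 1: sampling entries of all rows at once.} We combine precision sampling \citep{ako} with the median version of the sketch of \citet{cm}. Let the $u_j$ be independent and uniform on $(0,1)$, and put $t_{ij}=x_{ij}/u_j$. The variable $\Theta_i=\sum_j\min\{1,3k|t_{ij}|\}$ is a sum of independent terms in $[0,1]$. With $p_j=\min\{1,3k|x_{ij}|\}$, its mean is
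$$\sum_jp_j\big(1+\log(1/p_j)\big)\le3k(1+\log L)+1 .$$
As $\E e^{\Theta_i}\le e^{2\E\Theta_i}$, we have $\max_i\Theta_i\le C_1k\log n$ except with probability $1/(2n)$.

Assign the indices $j$ independently and uniformly to $\lceil4C_1k\log n\rceil$ buckets. For each bucket, call the sum of $e_j/u_j$ over its members. This yields the bucket sums of $t_{ij}$ for every $i$. The sum for the bucket of $j$ can differ from $t_{ij}$ by more than $1/(3k)$ only if the other members contribute at least $1$ to $\Theta_i$. By Markov's inequality, this has conditional probability at most $1/4$. Let $\hat t_{ij}$ be the median over $C\log n$ independent assignments. By Hoeffding's inequality and a union bound, the event
$$\Omega_0=\big\{|\hat t_{ij}-t_{ij}|\le1/(3k)\text{ for all }i,j\big\}$$
has probability at least $1-1/n$.

\emph{Step 2: a known bound for an unbiased copy of $A$.} For the analysis only, define $\hat A:V\to\R^n$ by
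$$(\hat Ae_j)_i=\rho\,\hat x_{ij},\qquad\hat x_{ij}=\mathrm{sign}(x_{ij})\max\{|x_{ij}|,1/k\}\,1_{\{|t_{ij}|\ge1/k\}} .$$
For fixed $i$, the $\hat x_{ij}$ are independent with
\begin{equation}\label{var}
 \E\hat x_{ij}=x_{ij},\qquad\mathrm{Var}\,\hat x_{ij}\le\min\{|x_{ij}|/k,\,1/k^2\}.
\end{equation}
The estimator can compute
$$c_{ij}=\big(u_j|\hat t_{ij}|+1/k\big)1_{\{|\hat t_{ij}|\ge2/(3k)\}},\qquad c_i=\sum_jc_{ij},\qquad\mu_j=\frac1n\sum_ic_ic_{ij},$$
and the diagonal operator $\Delta e_j=\rho\sqrt{\mu_j}\,e_j$. On $\Omega_0$, we have $|\hat x_{ij}|\le c_{ij}$. By the Cauchy--Schwarz inequality, $\|\hat Ah\|_n\le\|\Delta h\|$ for every $h$, that is,
\begin{equation}\label{dom}
 \hat A^*=\Delta J\quad\text{for some $J$ with }\|J\|\le1 .
\end{equation}
On $\Omega_0$, we also have $c_i\le1+2k^{-1}\#\{j:u_j\le3k|x_{ij}|\}$. This count has second moment at most $12k^2$. Hence $\E\,1_{\Omega_0}\|\Delta\|_\HS^2\le C\rho^2$.

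\emph{Step 3: the subspace.} Define $Gh=(A\pi_Wh,\,n^{-1/2}\pi_Wh)\in\R^n\times V$, so that $\|Gh\|=\|h\|_*$ on $W$. This operator is not random. By Lemma \ref{lem-split}(b) and (\ref{conseq}),
\begin{equation}\label{Gsplit}
 G=G'+G'',\qquad\|G'\|\le C\sigma,\qquad\|G''\|_\HS\le C\sigma\sqrt k .
\end{equation}
With fresh standard Gaussian vectors $g_l\in V$, put $\cS=\mathrm{span}(\pi_W\Delta g_l:l\le4k)$. Let $Q$ be the orthogonal projection onto $G\cS$. We have to bound $\E\zeta^2$ for $\zeta=\|(I-Q)G\|$. Since $GG^*(y,h)=GA^*y+n^{-1/2}Gh$, it follows from (\ref{dom}) that, on $\Omega_0$,
$$\zeta^2\le\|(I-Q)GG^*\|\le\|(I-Q)G\Delta\|+\|G(A-\hat A)^*\|_\HS+n^{-1/2}\zeta .$$
By (\ref{Gsplit}), $G$ is the sum of an operator of rank at most $k$ and one of norm at most $C\sigma$. So $G\Delta$ is of type $(k,C\sigma\|\Delta\|_\HS)$, and Lemma \ref{lem-gauss}(b) bounds the mean of the first term on $\Omega_0$ by $C\sigma\rho/\sqrt k$. For the second term, (\ref{var}) and (\ref{Gsplit}) give
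$$\E\|G(A-\hat A)^*\|_\HS^2=\frac{\rho^2}n\sum_{i,j}\mathrm{Var}(\hat x_{ij})\|Ge_j\|^2\le2\rho^2\Big(\frac{\|G'\|^2}k+\frac{\|G''\|_\HS^2}{k^2}\Big)\le\frac{C\sigma^2\rho^2}k .$$
The third term is at most $\zeta^2/2+1/(2n)$, and $\zeta\le C$ outside $\Omega_0$. Therefore $\E\zeta^2\le C\sigma\rho/\sqrt k+C/n\le CM^{-2a}\sqrt{M/k}$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem-transfer}}
The matrix Chernoff bound \citep[Theorem 1.1]{tropp} implies the following. The average of $n$ i.i.d.\ positive semi-definite $L\times L$ matrices with mean $I$ and norm at most $R$ dominates $I/2$, except with probability $Le^{-n/(8R)}$. Let $L=n^2$, $\alpha_i=(Ae_j(Z_i))_{j\le L}$, and $\lambda=C_2n^{-1}\log n$. Apply the bound to the matrices $\alpha_i\alpha_i^{\sf T}+\lambda I$, normalized by their mean; then $R\le1+C/\lambda$. Since $\|A(I-\pi_L)h\|_\infty\le C\|h\|/n$, for large $C_2$ we can take $\gamma_n=C$ except with probability $1/n$. On the exceptional event, take $\gamma_n=Cn$.
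\end{proofof}

\begin{proofof}{Theorem \ref{thm-critical}}
(a) Take $k\asymp N$, $\lambda=n^{-2a/(2a+1)}+\eta^2$, $R=(B^*B+\lambda)^{-1}B^*$, and $\hat f=RY$, where $Y$ and $\xi$ now denote vectors in $\R^n$. Then
$$\hat f-f_0=-\lambda(B^*B+\lambda)^{-1}f_0+R(A-B)f_0+R\xi .$$
Consider the squared norm $\|Bh\|_n^2+\lambda\|h\|^2$. The first two terms contribute at most $\lambda$ and $\eta^2$. Given the covariates, the third contributes in mean at most $C\lambda^{-1/(2a)}/n\le C\lambda$ by (\ref{effdim}). As $\|Ah\|_n\le\|Bh\|_n+\eta\|h\|$, Lemma \ref{lem-transfer} gives the claim.

(b) Let $\ell\ge\ell_0$ be the least integer with $\ell^{4a+1}(\log\ell)^{2a+1}\ge t^{2a+1}$, and put $m=\lceil2N\ell\log\ell/\epsilon\rceil$. Then both conditions of Prop.\ \ref{prop-lower} hold. Moreover,
$$n\asymp mM^{2a}=M^{2a+1}/\ell,\qquad\ell\asymp\big(t/\log(et)\big)^{(2a+1)/(4a+1)} .$$
The claim follows from $\ell M^{-2a}\asymp\ell^{1/(2a+1)}n^{-2a/(2a+1)}$.
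\end{proofof}

\begin{proofof}{Theorem \ref{thm-exact}}
\emph{Upper bounds.} Let $\mathbb Y=L_2(P_\cZ)$, $y=Af_0$, and $k\asymp N$. For $\cE^{\rm det}$, repeat the proof of Theorem \ref{thm-critical}(a) with $\xi=0$ and $\lambda=\eta^2$.

For $\cE^{\rm ran}$, use Lemma \ref{lem-pilot} with $M=k^4$, $U=H_M$, and $\tilde B=B$. Draw $4k+2$ standard Gaussian vectors $g_l\in U$ and minimize $\|y-Af\|$ over
$$f\in Ty+\mathrm{span}\big((I-TA)g_l:l\le4k+2\big).$$
This takes $8k+5$ further calls. For $\omega\in\mathrm{span}(g_l)$, the residual of $Ty+(I-TA)\omega$ is
$$(I-AT)A(f_0-\pi_Mf_0)+A(I-TA)(\pi_Mf_0-\omega).$$
The first term has norm at most $C\sqrt k\,M^{-\beta}\le C\delta$. By Lemmas \ref{lem-pilot}(b) and \ref{lem-gauss}(a), some $\omega$ makes the mean square of the second at most $C\eta^2/k=C\delta^2\asymp N^{-2a-1}$.

\emph{Lower bounds.} For $\cE^{\rm det}$, let $M=N+2$ and let $P_\cZ$ be the point mass at $z_0$. Present the data $\rho M^{-1/2}\phi_0$ and answer every call by zero. Choose a unit vector $\vartheta$ orthogonal to $v_1,\dots,v_{N+1}$. The single row $\Gamma_0=\vartheta/\sqrt M$ and $f_0=f_\vartheta$ are consistent with the data and all answers. The squared residual is $\rho^2/M\asymp N^{-2a}$.

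For $\cE^{\rm ran}$, we follow \citet{dem}. Let $M=2(N+1)$, let $O$ be a Haar distributed orthogonal matrix, and put $\Gamma=O/\sqrt M$. Let $P_\cZ$ be uniform on $z_1,\dots,z_M$, and $f_0=f_\vartheta$ with $\vartheta=O^{\sf T}b$ for a fixed unit vector $b$. Then $Af_0$ does not depend on $O$. By rotation invariance, each $Ov_t$ is, given the past, uniform on the unit sphere orthogonal to the previous answers. So $Ov_1,\dots,Ov_{N+1}$ span a uniformly distributed subspace, and
$$\E\|A\hat f-Af_0\|^2_{L_2(P_\cZ)}=\rho^2M^{-2}\,\E|Ov(\hat f)-b|_2^2\ge\tfrac12\rho^2M^{-2}\asymp N^{-2a-1}.$$
\end{proofof}

\begin{proofof}{Theorem \ref{thm-main}}
\emph{Lower bound.} The first term of $\psi$ is the classical bound for $A=\mathrm{id}$ \citep{stone}. The third follows from Theorem \ref{thm-exact}, because a sample can be simulated from exact data. The second equals $n^{-2a/(2a+1)}t^{1/(4a+1)}$. It is below the first if $t<1$, and Theorem \ref{thm-critical}(b) applies if $t\ge1$.

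\emph{The estimator.} Let $k$ and $M$ fulfill (\ref{range}), and condition on the covariates. Take $\tilde B,U,W,\Pi$ from Lemma \ref{lem-split}, $T$ from Lemma \ref{lem-pilot}, and $\cS$ from Lemma \ref{lem-sample}. Put $K=I-\Pi-TA$ on $H_L$. With fresh standard Gaussian vectors $g_l\in H_L$, define $\cS_0=\cS+\mathrm{span}(Kg_l:l\le6k+2)$ and
$$\hat f\;=\;\arg\min_{f\in TY+\cS_0}\Big(\|Y-Af\|_n^2+\tfrac1n\|f\|^2\Big).$$
Altogether this takes at most $C_3k\log^2n$ calls.

\emph{A good element of the affine space.} Since $\tilde BU\perp\tilde BW$, we have $T\tilde B\Pi=0$ and thus
$$K=(I-TA)(I-\Pi)-T(A-\tilde B)\Pi .$$
By Lemmas \ref{lem-pilot} and \ref{lem-split}, $AK$ is of type $(3k,C\eta\sqrt{\log n})$ and $\|K\|_\HS^2\le Cw_M^2k\log n$. Let $f=\pi_Lf_0$. By Lemma \ref{lem-gauss}(a) and (\ref{conseq}), there is $\omega\in\mathrm{span}(g_l)$ with
$$\E\|K(\omega-f)\|_*^2\le C\delta^2\log n .$$
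By Lemma \ref{lem-sample}, there is $v\in\cS$ with $\E\|v-\Pi f\|_*^2\le CM^{-2a}\sqrt{M/k}$. For $\bar f=TY+K\omega+v$, we have
$$\bar f-f_0=K(\omega-f)+(v-\Pi f)+T\xi-(I-TA)(f_0-f).$$
Lemma \ref{lem-pilot}(a) and (\ref{conseq}) give $\|T\|^2\le Cn$, so that
$$\E\|T\xi\|_*^2\le n^{-1}\big(\|AT\|_\HS^2+n^{-1}\|T\|_\HS^2\big)\le Cn^{-1}M\log n .$$
As $\|A(f_0-f)\|_\infty\le C/n$, the last term has squared $*$-norm at most $C/n$. Hence
$$\E\|\bar f-f_0\|_*^2\le C\,\Psi\log n,\qquad\Psi:=k^{-2a-1}+M^{-2a}\sqrt{M/k}+M/n .$$

\emph{The final fit.} Let $\bar Ah=(Ah,n^{-1/2}h)$, and let $Q_0$ be the orthogonal projection onto $\bar A\cS_0$. By definition, $\bar A\hat f$ is the point of $\bar A(\bar f+\cS_0)$ nearest to $(Y,0)$. Therefore
$$\bar A(\hat f-f_0)=(I-Q_0)\bar A(\bar f-f_0)+Q_0(\xi,-n^{-1/2}f_0).$$
The projection $Q_0$ has rank at most $10k+2$ and is independent of $\xi$ given the covariates. So the second term has mean square at most $Ck/n$. These bounds hold for all values of the covariates, and Lemma \ref{lem-transfer} yields
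$$\E\|A\hat f-Af_0\|^2_{L_2(P_\cZ)}\le C\,\Psi\log^2n .$$

\emph{Choice of the parameters.} Put
$$k=\Big\lfloor\min\Big\{\frac N{C_3\log^2n},\,n^{\frac1{2a+1}}\Big\}\Big\rfloor,\qquad M=\Big\lfloor\min\Big\{(n/\sqrt k)^{\frac2{4a+1}},\,k^{5/3}\Big\}\Big\rfloor .$$
If $k=0$, then $\hat f=0$ fulfills the asserted bound. Otherwise (\ref{range}) holds. The first value in the definition of $M$ balances the last two terms of $\Psi$ at $n^{-(4a-1)/(4a+1)}k^{-1/(4a+1)}$. For the second value, $M^{-2a}\sqrt{M/k}\le Ck^{-2a-1}$ because $a>1$. In both cases, $\Psi\le C\psi(n,k)\le C(\log n)^{4a+2}\psi(n,N)$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm-H}}
We now use the inner product of $H$ and write $\|\cdot\|_2$ for the norm of $L_2(P_\cZ)$. By equivalence of norms, (\ref{effdim}) remains valid.

\emph{Lower bound in $n$.} This part is standard; cf.\ \citet{bm}. For $A=\mathrm{id}$ and uniform design, $A^*A$ has orthonormal eigenfunctions $h_j$ with eigenvalues $\sigma_j^2\asymp j^{-2a}$. The functions $m^{-1/2}\sum_{m<j\le2m}\pm\sigma_jh_j$ fulfill (\ref{source}). Changing one sign gives Kullback--Leibler divergence $2n\sigma_j^4/m$, which is at most one for a suitable $m\asymp n^{1/(4a+1)}$. Assouad's lemma yields the bound $cm^{-2a}$.

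\emph{Lower bound in $N$.} Let $M=2N$. Testing against $f_\gamma$ shows that $w=\sum_j\gamma_j\Phi(x_j)$ has $\|w\|_H\ge\rho|\gamma|_2$. Draw $w$ uniformly from the sphere of radius $r=\rho/\sqrt M$ in the span of the $\Phi(x_j)$; then $|\gamma|_1\le1$. Let $\phi:\cZ\to[0,1]$ be continuous and positive exactly on $(0,\frac12)^d$, and let $\phi_0$ vanish on this cube. For $0<\tau\le1$, put
$$Af(z)=\phi_0(z)\sum_j\gamma_jf(x_j)+\tau\phi(z)f(2z),$$
where the second term is zero outside the cube. Let $P_\cZ$ put mass $1/2$ on $z_0$ and spread the rest uniformly over the cube. Then $A\in\mathcal A$ is injective into $L_2(P_\cZ)$, and $f_0=w/2=A^*1_{\{z_0\}}$ fulfills (\ref{source}).

Since $Af_0(z_0)=r^2/2$, the data can be replaced by data independent of $w$ at a cost of $C\tau\sqrt n$ in total variation. Each call reveals one linear functional of $w$, and we may take these orthonormal. The component $w^\perp$ orthogonal to them has $\|w^\perp\|_H^2\ge r^2/2$ with probability $1/2$. Given all answers, its norm is known and its law is symmetric. So $\|\hat f-f_0\|_H^2\ge r^2/8\asymp N^{-2a}$ with probability at least $1/4-C\tau\sqrt n$. Choose $\tau$ small.

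\emph{The estimator.} We use defect correction, each step being a min-max estimator built from pairwise comparisons in the spirit of \citet{bbs}. Let $k\asymp N$ and $\lambda=n^{-2a/(4a+1)}+160\eta^2$. The ball $\mathcal B\subset H$ of radius $\sup_x\|\Phi(x)\|_H$ contains $f_0$. Start with $f^{(0)}=0$. In step $t$, call $f^{(t)}$. For $f\in\mathcal B$, the interval with center $(Af^{(t)}+B(f-f^{(t)}))(Z_i)$ and radius $\eta\|f-f^{(t)}\|_H$ is known and contains $Af(Z_i)$. Let $p_i$ and $p_i'$ be nearest points of the intervals for $f$ and $f'$, and put
$$\Lambda(f,f')=\frac1n\sum_i\big(|Y_i-p_i|-|Y_i-p_i'|\big)+\lambda\|f\|_H^2-\lambda\|f'\|_H^2=-\Lambda(f',f).$$
Let $f^{(t+1)}$ minimize $\sup_{f'\in\mathcal B}\Lambda(\cdot,f')$ over $\mathcal B$ up to $\lambda^2$. As $\Lambda$ is Lipschitz, it can be chosen measurably from a countable dense set. The output is $f^{(k)}$.

\emph{An empirical process.} Let $h=f'-f_0$ and $\Delta_t=\|f^{(t)}-f_0\|_H$. For the pair $(f_0,f')$, the sum of the two radii is some $\tau\le\eta(2\Delta_t+\|h\|_H)$, and $p_i'-p_i=S_\tau(Bh(Z_i))$ with $S_\tau(u)=\mathrm{sign}(u)(|u|-\tau)_+$. If $p_i\ne p_i'$, then $p_i$ lies between $Af_0(Z_i)$ and $p_i'$. By convexity, the $i$-th summand of $\Lambda(f_0,f')$ is therefore at most the value at the $i$-th observation of
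$$\varphi_{h,\tau}=|\xi|-\big|\xi-S_\tau(Bh(Z))\big| .$$
By (\ref{median}), there is $c_1\in(0,\frac14]$ with $\E[|\xi-u|-|\xi|\,|Z]\ge4c_1u^2$ on the bounded range of $u$ which occurs here. As $S_\tau(u)^2\ge u^2/2-\tau^2$, we get $P\varphi_{h,\tau}\le-2c_1\|Bh\|_2^2+4c_1\tau^2$.

Let $\mathbb P_n$ be the empirical measure and $r(h,\tau)^2=\|Bh\|_2^2+\lambda\|h\|_H^2+\tau^2$. We claim that
\begin{equation}\label{Xi}
 \Xi:=\sup_{h\in H,\,\tau\ge0}\big((\mathbb P_n-P)\varphi_{h,\tau}-c_1r(h,\tau)^2\big)\quad\text{fulfills}\quad\E\,\Xi\le C\lambda^2 .
\end{equation}
Write $Bh(z)=\langle h,b(z)\rangle_H$ and $V_i=((B^*B+\lambda)^{-1/2}b(Z_i),1)\in H\times\R$. Then $\|V_i\|^2\le C/\lambda$, and $\E\|V_i\|^2\le Cn\lambda^2$ by (\ref{effdim}). For fixed $\xi$, the function $\varphi_{h,\tau}$ is the sum of two $1$-Lipschitz functions of $Bh-\tau$ and $-Bh-\tau$, both vanishing at zero. Let $X_r$ be the supremum of $|(\mathbb P_n-P)\varphi_{h,\tau}|$ over $r(h,\tau)\le r$. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} give, with random signs $\epsilon_i$,
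$$\E X_r^4\le Cr^4\,\E\Big\|\frac1n\sum_i\epsilon_iV_i\Big\|^4\le Cr^4\big(\lambda^4+\lambda/n^2\big)\le Cr^4\lambda^4 .$$
Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, claim (\ref{Xi}) follows from
$$\E\,\Xi\le\E X_\lambda+\sum_{j\ge1}\E\big(X_{2^j\lambda}-c_14^{j-1}\lambda^2\big)_+\le C\lambda^2\sum_{j\ge0}4^{-j}.$$

\emph{Contraction of the error.} By (\ref{source}), $|\langle f_0,h\rangle_H|\le\|Bh\|_2+\eta\|h\|_H$. Collecting the bounds and using $160\eta^2\le\lambda$, we obtain for all $f'\in\mathcal B$
\begin{align*}
 \Lambda(f_0,f')&\le\Xi-c_1\|Bh\|_2^2+5c_1\tau^2-\tfrac34\lambda\|h\|_H^2+2\lambda\big(\|Bh\|_2+\eta\|h\|_H\big)\\
 &\le\Upsilon-\tfrac14\lambda\|h\|_H^2,\qquad\text{where }\Upsilon=\Xi+C\lambda^2+\tfrac1{16}\lambda\Delta_t^2 .
\end{align*}
By the choice of $f^{(t+1)}$, we have $-\Lambda(f_0,f^{(t+1)})=\Lambda(f^{(t+1)},f_0)\le\Upsilon+\lambda^2$. Hence $\frac14\lambda\Delta_{t+1}^2\le2\Upsilon+\lambda^2$, that is,
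$$\Delta_{t+1}^2\le\tfrac12\Delta_t^2+8\,\Xi/\lambda+C\lambda .$$
By (\ref{Xi}), $\E\Delta_k^2\le C2^{-k}+C\lambda\le C\lambda$.
\end{proofof}

\begin{thebibliography}{99}\small
\bibitem[Andoni et~al.(2011)]{ako} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{Proc.\ FOCS}, 2011.
\bibitem[Arias-Castro et~al.(2013)]{acd} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans.\ Inform.\ Theory}, 59, 2013.
\bibitem[Baraud et~al.(2017)]{bbs} Y.~Baraud, L.~Birg\'e, and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent.\ Math.}, 207, 2017.
\bibitem[Blanchard and M\"ucke(2018)]{bm} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found.\ Comput.\ Math.}, 18, 2018.
\bibitem[Boull\'e et~al.(2024)]{bhot} N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend. Operator learning without the adjoint. arXiv:2401.17739, 2024.
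\bibitem[Cohen et~al.(1993)]{cdv} A.~Cohen, I.~Daubechies, and P.~Vial. Wavelets on the interval and fast wavelet transforms. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 1, 1993.
\bibitem[Cormode and Muthukrishnan(2005)]{cm} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J.\ Algorithms}, 55, 2005.
\bibitem[Derezi\'nski et~al.(2026)]{dem} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Fernandez et~al.(2019)]{fwy} M.~Fernandez, D.~P. Woodruff, and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.
\bibitem[Gallmeier and Otto(2026)]{go} E.~Gallmeier and S.~E. Otto. Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513, 2026.
\bibitem[Garnaev and Gluskin(1984)]{gg} A.~Yu. Garnaev and E.~D. Gluskin. On widths of the Euclidean ball. \emph{Soviet Math.\ Dokl.}, 30, 1984.
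\bibitem[Hable(2013)]{hable} R.~Hable. Practical Tikhonov regularized estimators in reproducing kernel Hilbert spaces for statistical inverse problems. arXiv:1305.1137, 2013.
\bibitem[Halikias et~al.(2026)]{hht} D.~Halikias, M.~E. Hochstenbach, and A.~Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
\bibitem[Halko et~al.(2011)]{hmt} N.~Halko, P.~G. Martinsson, and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53, 2011.
\bibitem[Heinrich and Math\'e(1993)]{hm} S.~Heinrich and P.~Math\'e. The Monte Carlo complexity of Fredholm integral equations. \emph{Math.\ Comp.}, 60, 1993.
\bibitem[Kashin(1977)]{kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.}, 41, 1977.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
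\bibitem[Lorenz et~al.(2023)]{lst} D.~A. Lorenz, F.~Schneppe, and L.~Tondji. Linearly convergent adjoint free solution of least squares problems by random descent. arXiv:2306.01946, 2023.
\bibitem[Price and Woodruff(2013)]{pw} E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{Proc.\ SODA}, 2013.
\bibitem[Rudi et~al.(2015)]{rcr} A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{Proc.\ NIPS}, 2015.
\bibitem[Stone(1982)]{stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann.\ Statist.}, 10, 1982.
\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 12, 2012.
\bibitem[Yang et~al.(2017)]{ypw} Y.~Yang, M.~Pilanci, and M.~J. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Ann.\ Statist.}, 45, 2017.
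\end{thebibliography}

\end{document}
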